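# Every Descent Flow Is a Gradient Flow in Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of neural network weights are often trained on autoencoder codes, and some assume that training trajectories follow a gradient flow. Encoding destroys this property, and so do momentum and Adam. We prove that it can be restored. If a stable flow satisfies a sufficient-decrease condition and its states have a bi-Lipschitz code in $\mathbb R^k$, then they have an explicit bi-Lipschitz code in $\mathbb R^{O(k)}$ that follows the Euclidean gradient flow of a single $C^{1,1}$ potential. The identity is exact for all time, and the distortion and smoothness bounds are dimension-free. The hypotheses are also necessary, so they characterize gradient flows up to bi-Lipschitz conjugacy. The result covers the iterates of gradient descent, heavy ball and Adam with small steps. It also gives a Johnson–Lindenstrauss lemma for training: $n$ runs of length $T$ form a gradient flow in dimension $O(\log(n(T+2)))$. The regularity is optimal. Already for a quadratic loss, asking for a differentiable encoder or a twice differentiable potential can raise the latent dimension from $O(\log p)$ to the full parameter count $p$.

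## 1 Introduction

Diffusion and flow models can generate the weights of trained networks (Peebles et al., 2022; Soro et al., 2025). Saragih et al. (2025) proposed using the entire training trajectory as an inductive bias. Under gradient flow on a loss $\mathcal L$, the law of the weights solves
$$\partial_t p_t=\nabla\cdot(p_t\nabla\mathcal L),\tag{1}$$
so one scalar function describes the whole process. That function can be fitted with JKOnet\* (Terpin et al., 2024).

They report two failures of this approach. It fails on checkpoints produced by Adam. It also fails on autoencoder codes, although compression is the main route to larger networks. They therefore ask for an autoencoder under which gradient flow survives, ideally with latent dynamics that can be read off from the original steps (their App. F.3). Behind this lies a general question: which dynamics are gradient flows in some latent space, and how small can that space be?

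In this paper we answer that question. Our contributions are: **(1)** a construction that turns any bi-Lipschitz encoder of a descent flow into one whose codes follow an exact gradient flow, at a constant-factor cost in dimension and distortion; **(2)** a resulting characterization of gradient flows, which determines the least latent dimension up to an absolute factor; **(3)** versions for discrete optimizers and for finitely many runs; and **(4)** lower bounds showing that smooth and linear encoders can be exponentially worse. Our scope is deterministic training. The constants are large, and we report no experiments.

## 2 Background & Related Work

**Gradient structures.** Bárta et al. (2012) showed that an ODE with a strict Lyapunov function is a gradient flow for some Riemannian metric away from its equilibria. Brooks and Maas (2024) determined when a smooth metric also exists at nondegenerate equilibria. This requires a linearization with real spectrum, which excludes underdamped momentum. When a smooth metric exists on a compact $d$-manifold, the theorem of Nash (1956) converts it into a Euclidean model in dimension of order $d^2$, without dimension-free bounds. Tao (2017) used Nash's theorem in this way to characterize the flows that embed in potential wells. Our theorem needs no manifold or vector field, allows arbitrary equilibria, and has linear dimension.

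**Reparameterized optimizers.** Certain mirror flows are gradient flows in other coordinates (Amid and Warmuth, 2020; Li et al., 2022). Momentum methods are approximated by gradient flows in a small-step limit (Kovachki and Stuart, 2021). Our hypotheses are metric forms of the descent conditions of Absil et al. (2005) and Attouch et al. (2013).

**Autoencoding dynamics.** Kvalheim and Sontag (2025) study topological conditions for encoding a flow as an unconstrained latent ODE. Chung et al. (2026) encourage latent dissipation through a training penalty. Random projections preserve distances (Johnson and Lindenstrauss, 1984; Gordon, 1988), but Theorem 4 shows that they do not preserve gradient flows.

## 3 Modeling Trajectories in Latent Space

Proofs are given in App. A.

**Descent flows.** Let $(\Phi_t)_{t\ge0}$ be a semiflow on a metric space $(M,d)$. In applications $M$ is the set of states that training visits. For $\kappa\ge1$, call $\Phi$ a *$\kappa$-descent flow* if there are a speed $v:M\to[0,\infty)$ and an energy $H:M\to\mathbb R$ such that, for all $x,y\in M$ and $t\in[0,1]$,

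- **(A1)** $\kappa^{-1}d(x,y)\le d(\Phi_tx,\Phi_ty)\le\kappa\,d(x,y)$;
- **(A2)** $|v(x)-v(y)|\le\kappa\,d(x,y)$ and $d(x,\Phi_tx)\le\kappa t\,v(x)$;
- **(A3)** $H(x)-H(\Phi_tx)\ge t\,v(x)^2/\kappa$;
- **(A4)** $|H(x)-H(y)|\le\kappa\big(v(x)d(x,y)+d(x,y)^2\big)$.

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. The gradient flow of a $1$-smooth loss, on any forward-invariant set, is a $3$-descent flow with $v=|\nabla\mathcal L|$ and $H=\mathcal L$. For a $\beta$-smooth loss, measure time in units of $1/\beta$.

**Latent gradient models.** A *latent gradient model* on $S\subset M$ is a bi-Lipschitz map $E:S\to\mathbb R^m$ together with a function $V:\mathbb R^m\to\mathbb R$ with Lipschitz gradient, such that
$$\tfrac{d}{dt}E(\Phi_tx)=-\nabla V\big(E(\Phi_tx)\big)$$
on every time interval during which $\Phi_tx\in S$.

> **Theorem 1.** Let $\Phi$ be a $\kappa$-descent flow and $S\subset M$. Let $h:M\to\mathbb R^k$ be $1$-Lipschitz, with $|h(x)-h(y)|\ge d(x,y)/D$ on $S^+=\Phi_{[0,1]}S$ for some $D\ge 1$. Then there is a latent gradient model $(E,V)$ on $S$ in dimension $m=65k+320$ such that, with $C$ depending only on $\kappa$:
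>
> (a) $d(x,y)/(CD)\le|E(x)-E(y)|\le C\,d(x,y)$;
>
> (b) $V$ is $CD^2$-smooth on $\mathbb R^m$;
>
> (c) $V(E(x))=H(\Phi_{\sigma(x)}x)$ for some $\sigma(x)\in[0,1]$, and $v(x)/C\le|\nabla V(E(x))|\le Cv(x)$;
>
> (d) $E(x)$, $V(E(x))$ and $\nabla V(E(x))$ are explicit functions of the values of $(h,v,H)$ along $\Phi_{[0,1]}x$.

The main case is $S=M$. For gradient flow, part (d) says that the new code and its latent gradient come from the old codes, gradient norms and losses over the next unit of time of the same run.

If $M\subset\mathbb R^p$, Kirszbraun's theorem extends $E^{-1}$ to a $CD$-Lipschitz decoder on $\mathbb R^m$. For every initial law on $M$, the encoded marginals $E_\#p_t$ solve (1) with $V$ in place of $\mathcal L$, and they decode to $p_t$ exactly. This is the autoencoder that Saragih et al. asked for.

> **Corollary 1.** A semiflow on $M$ has a latent gradient model on $M$ if and only if it is a descent flow and $M$ embeds bi-Lipschitzly in a Euclidean space. If $k_*$ is the least dimension of such an embedding, the least latent dimension lies between $k_*$ and $65k_*+320$.

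For example, a descent flow on a compact $d$-dimensional $C^1$ submanifold has a model in dimension $O(d)$, by Whitney's embedding theorem.

### 3.1 Discrete optimizers

Let $M\subset\mathbb R^p$, let $X:M\to\mathbb R^p$ be $1$-Lipschitz, and let $0<\eta\le\frac12$. Call $\mathsf T=\mathrm{id}+\eta X$ a *$\kappa$-descent map* if $\mathsf TM\subset M$ and some $H$ satisfies both (A4) with $v=|X|$ and
$$H(\mathsf Tx)\le H(x)-\eta|X(x)|^2/\kappa .$$
Gradient descent on a $1$-smooth loss is an example.

> **Theorem 2.** Let $\mathsf T$ be a $\kappa$-descent map, and let $h:M\to\mathbb R^k$ satisfy $|x-y|/D\le|h(x)-h(y)|\le|x-y|$. There are $E:M\to\mathbb R^{130k+450}$ and $V$ satisfying (a) and (b), such that the gradient flow of $V$ carries $E(x)$ to $E(\mathsf Tx)$ in time $\eta$ for every $x\in M$. The constants do not depend on $\eta$.

Write $g=\nabla\mathcal L(\theta)$. We take Adam (Kingma and Ba, 2015) without bias correction and with $\epsilon>0$ inside the root. With coordinatewise operations, it reads
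$$\mathbf m^+=\mathbf m+\eta a(g-\mathbf m),\qquad \mathbf q^+=\mathbf q+\eta b(g^2-\mathbf q),\qquad \theta^+=\theta-\eta\,\frac{\mathbf m^+}{\sqrt{\mathbf q^++\epsilon}} .$$
Heavy ball is the same rule with $\mathbf q$ removed and the denominator set to $1$.

> **Proposition 1.** Let $\mathcal L$ be $\beta$-smooth and $a>0$. For Adam, assume also that $|\nabla\mathcal L|\le\Gamma$ and $0<b<4a$, and restrict to the invariant set $|\mathbf m|\le\Gamma$, $\mathbf q\ge0$, $|\mathbf q|\le\Gamma^2$. After a rescaling of time, both methods are $\kappa$-descent maps for $\eta\le\eta_0$, and their ODE limits are $\kappa$-descent flows. The rescaling, $\kappa$ and $\eta_0$ depend only on $\beta,a,b,\epsilon,\Gamma$.

In the usual notation, $b<4a$ reads $1-\beta_2<4(1-\beta_1)$. Here the encoder acts on the full optimizer state. This cannot be avoided, since a momentum trajectory can return to the same weights while still moving.

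## 4 Methods

We outline the encoder of Theorem 1. Parameterize trajectories by the energy. The codes follow a gradient flow when they move perpendicularly to the images of the level sets and take the right time to do so. Three modules arrange this.

**Sample and hold.** We replace $h$ by a code that rests most of the time and moves in short straight pulses. During a pulse, the failure of perpendicularity is a sum of two terms. Each is a known function of the level times a quantity that is constant along the trajectory. Pulses are scheduled separately at each dyadic speed, which handles all equilibria at once.

**Rotors.** We append vectors that rotate on spheres and cancel those two terms. Spirals as correctors go back to Nash (1954). Here the product form of the error lets a single correction suffice, with no iteration. Distant scales share coordinates, as in Assouad (1983).

**Delays.** One rotor component lengthens the latent path without affecting perpendicularity. We tune it so that latent time and true time differ by a bounded amount. A shift along trajectories removes this difference, and an extension theorem produces $V$.

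## 5 Compression and Its Limits

> **Theorem 3.** Let a $1$-Lipschitz vector field generate a $\kappa$-descent flow on $M\subset\mathbb R^p$. The union of any $n$ trajectories over $[0,T]$ has a latent gradient model in dimension $O(\log(n(T+2)))$. Its distortion and smoothness are bounded in terms of $\kappa$ alone.

The dependence on $n$ is optimal, since $n$ equidistant initial points need dimension $\Omega(\log n)$ at bounded distortion, by comparing volumes.

Our encoder is only Lipschitz, and our potential is only $C^{1,1}$. Neither can be improved.

> **Theorem 4.** Let $p\ge2$ and $\mathcal L(x)=\frac12\sum_{i=1}^p\lambda_ix_i^2$ with $\lambda_i=i/p$. Let $M$ be the invariant set of vectors with at most two nonzero coordinates.
>
> (i) The gradient flow has a latent gradient model on $M$ in dimension $O(\log p)$, with absolute bounds on distortion and smoothness.
>
> (ii) In any model on $M$, if $E$ is differentiable at $0$, or $V$ is twice differentiable at $E(0)$, then $m\ge p$.
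>
> (iii) For $B,D\ge1$ there are $n=O(BD^2p^4)$ trajectories over $[0,1]$ on which every model with a linear encoder of distortion $D$ and a $B$-smooth potential has $m\ge p$.

Thus an autoencoder with smooth activations cannot compress this two-dimensional set at all while giving an exact model. By (iii), Theorem 3 fails for linear maps, which can need dimension of order $n^{1/4}$.

## 6 Conclusion

Up to a bi-Lipschitz change of coordinates, gradient flows are exactly the stable flows with sufficient decrease on Euclidean-embeddable sets. Keeping this structure under compression costs a constant factor in dimension. We do not know whether the distortion can be brought to $1+\varepsilon$ for gradient flows, whether convexity can be preserved, or what the right statement is for stochastic gradients.

## Appendix A: Further Theory

We use four classical results.

- **Kirszbraun.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
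- **Wells (1973), Le Gruyer (2009).** Let $f$ and $g$ be defined on $A\subset\mathbb R^m$. Suppose $|g(z)-g(z')|\le B|z-z'|$ and $|f(z')-f(z)-\langle g(z),z'-z\rangle|\le B|z-z'|^2$ on $A$. Then some $5B$-smooth $V$ on $\mathbb R^m$ has $V=f$ and $\nabla V=g$ on $A$.
- **Kashin (1977).** There is an absolute $c_0\in(0,1]$ such that, for each $k$, some linear isometry $O:\mathbb R^k\to\mathbb R^{2k}$ satisfies $\|Oa\|_1\ge c_0\sqrt{2k}\,|a|$.
- **Gordon (1988).** If a set of unit vectors has Gaussian width $w$, some linear map into $\mathbb R^{O(1+w^2)}$ gives all of them norms in $[\frac12,1]$.

In A.1–A.5, the constants $C,c$ and those in $O(\cdot)$ and $\asymp$ depend only on $\kappa$. Complex spaces carry the real inner product.

### A.1 Orbits and levels

Call $s=-H$ the *level*, and put $t_0=1/(100\kappa^2)$ and $\gamma=t_0/\kappa$. Points with $v=0$ are fixed. Suppose $v(x)>0$. By (A2), the speed on $\Phi_{[0,t_0]}x$ stays within $1\%$ of $v(x)$, and this path has length at most $v(x)/(90\kappa)$. By (A3), the path passes through all levels in $[s(x),s(x)+\gamma v(x)^2]$. We call that portion the *short arc* of $x$.

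Write $x[\xi]$ for the point of the forward orbit at level $\xi$, and $\tau(x,\xi)$ for the time taken to reach it. A prime denotes differentiation with respect to the level along orbits. By (A2)–(A4), on a short arc $\tau$ is bi-Lipschitz in the level, and
$$\tau'\asymp v^{-2}\ \text{ a.e.},\qquad d(x[\xi_1],x[\xi_2])\le C|\xi_1-\xi_2|/v.\tag{2}$$

**Lemma 1.** *Suppose $v=v(x)$ and $v(y)$ are positive and within a factor $2^8$. Let $\xi$ be a level on both short arcs, and put $d=d(x,y)$ and $d^+=d(x[\xi],y[\xi])$. Then*
$$v\,|\tau(x,\xi)-\tau(y,\xi)|+d^+\le Cd,\qquad d\le C\big(d^++|s(x)-s(y)|/v\big).$$

*Proof.* Say $\tau_x=\tau(x,\xi)\le\tau_y=\tau(y,\xi)$. The first bound is trivial if $d\ge v$. Otherwise, $\Phi_{\tau_x}y$ is within $\kappa d$ of $x[\xi]$, so its level is within $Cvd$ of $\xi$ by (A4). Now apply (2).

The second bound is trivial if $d^+\ge v$. Otherwise, $\bar y=\Phi_{\tau_y-\tau_x}y$ is within $\kappa d^+$ of $x$ by (A1). Hence $s(\bar y)-s(y)\le Cvd^++|s(x)-s(y)|$, and (2) bounds $d(y,\bar y)$. ∎

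Call $x,y$ *neighbors* if $v(x)>0$, $s(x)=s(y)$ and $d(x,y)\le v(x)/(100\kappa)$. Their speeds agree within $1\%$. For any pair, write $[f]=f(y)-f(x)$ and $d=d(x,y)$.

A function $f$ has *order $\nu$* if $|f|\le Cv^\nu$, and $|[f]|\le Cv^{\nu-1}d$ for neighbors. The second bound then holds for all pairs with equal level and comparable speeds, because non-neighbors have $d\ge cv$. Orders add under products.

A function $f$, defined a.e. on each orbit, is a *$\nu$-rate* if $|f|\le Cv^{\nu-2}$ and
$$\Big|\int_{s(x)}^{\xi}\big(f(y[\zeta])-f(x[\zeta])\big)\,d\zeta\Big|\le Cv^{\nu-1}d$$
for neighbors $x,y$ and all levels $\xi$ on both short arcs. By (2) and Lemma 1:

- $\tau'$ is a $0$-rate;
- $Z'$ is a $1$-rate whenever $Z$ is $C$-Lipschitz;
- a function of order $-2$ that is continuous along orbits is a $0$-rate.

### A.2 Sample and hold

For $j\in\mathbb Z$, put $\delta_j=\gamma4^j/512$ and $M_j=\{2^{j-4}\le v\le2^{j+4}\}$. The short arc of a point of $M_j$ spans at least $2\delta_j$ in level.

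The *$j$-th grid* is $\delta_j(\mathbb Z+\frac12)$, and it cuts the levels into *$j$-periods*. Points of coarser grids are integer multiples of $\delta_j$, so
$$\text{for } j<l,\ \text{grids $j$ and $l$ are at distance at least }\delta_j/2.\tag{3}$$
Let $c_j$ be the first point of grid $j$ with $c_j\ge s$, and put $r_j=(s-c_j)/\delta_j\in(-1,0]$. On $M_j$ put $\pi_jx=x[c_j]$. A dot on a function of $r$ denotes $d/dr$.

The weights $\phi_j=\max(0,1-|\log_2v-j|)$ sum to $1$, have order $0$, and satisfy $|\phi_j'|\le Cv^{-2}$. A *profile* is a smooth map $\alpha:[-1,0]\to[0,1]$ equal to $0$ near $-1$ and to $1$ near $0$. For a fixed profile and a $\nu$-rate $f$, define on $M_j$
$$J_jf=\int_{c_j}^{c_j+\delta_j}\phi_jf,\qquad R_jf=\int_s^{c_j}\phi_jf+\alpha(r_j)\,J_jf .$$
The integrals are taken in the level along the forward orbit. Set both to zero off $M_j$, and put $Rf=\sum_jR_jf$.

**Lemma 2.**

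1. *$J_jf$ and $R_jf$ vanish unless $0.49\le v/2^j\le2.03$.*
2. *$Rf(x)$ is the integral of $f$ over the short arc of $x$ against a weight with values in $[0,1]$.*
3. *$J_jf$ and $Rf$ have order $\nu$.*
4. *Along orbits, $J_jf$ is constant in each $j$-period, $Rf$ is locally Lipschitz, and a.e.*
$$f+(Rf)'=\sum_j\delta_j^{-1}\dot\alpha(r_j)\,J_jf.$$

*Proof.* Part 1 follows from the support of $\phi_j$ and the $1\%$ bound. Part 2 follows from $\sum_j\phi_j=1$.

For part 3 the size bound is immediate. If the $j$-th term is nonzero at one of two neighbors, both lie in $M_j$, and they have the same limits of integration. Split the difference of the integrands as $(\phi_j^y-\phi_j^x)f^y+\phi_j^x(f^y-f^x)$, where superscripts indicate the orbit. Lemma 1 bounds the integral of the first term by $Cv^{\nu-1}d$. Integration by parts gives the same bound for the second.

For part 4, inside a period we have $(R_jf)'=-\phi_jf+\delta_j^{-1}\dot\alpha J_jf$. At a grid point $c$, both one-sided limits of $R_jf$ equal $\int_c^{c+\delta_j}\phi_jf$. Sum over $j$. ∎

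Fix a profile $\alpha$ with $\dot\alpha$ supported in $(-\frac1{64},-\frac1{128})$. Let $\psi$ be the trapezoidal function that vanishes outside $[\frac18,8]$ and equals $1$ on $[\frac14,4]$. Put $\varrho_j=2^j\psi(v/2^j)$, which is $8\kappa$-Lipschitz. For a family $(f_j)$, write $\mathrm{fold}(f_j)$ for the $8$-tuple of sums $\sum_{j\equiv i\ (\mathrm{mod}\ 8)}f_j$. Define
$$Z=(h,\mathrm{fold}(\varrho_j)),\qquad P=Z+R(Z')=(P_h,\mathrm{fold}(\rho_j)),$$
where $P_h=h+R(h')$ and $\rho_j=\varrho_j+R(\varrho_j')$. Lemma 2(2) and the length bound give $|P_h-h|\le v/90$ and
$$\rho_j=2^j\ \text{ if } v/2^j\in[\tfrac13,3],\qquad \rho_j=0\ \text{ if } v/2^j\notin(\tfrac19,9),\qquad|\rho_j|\le2^{j+1}.\tag{4}$$

Put $\Delta_j=J_j(Z')$, which has order $1$. By Lemma 2(4),
$$P'=\sum_j\delta_j^{-1}\dot\alpha(r_j)\Delta_j.\tag{5}$$
So $P$ is smooth along orbits, $P'$ has order $-1$, and $|P''|\le Cv^{-3}$. On $M_j$ put $B_j=P\circ\pi_j$. Lemmas 1 and 2 give $|[P]|+|[B_j]|\le Cd$ for neighbors.

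**Lemma 3.** *For neighbors $x,y$,*
$$\langle P'(x),[P]\rangle=\sum_{j:\,\Delta_j(x)\ne0}\delta_j^{-1}\dot\alpha(r_j)\big\langle\Delta_j(x),\,[B_j]-(1-\alpha(r_j))[\Delta_j]\big\rangle.$$

*Proof.* Both sides vanish unless some term $j$ of (5) is nonzero at $x$. Fix such a $j$. Suppose a term $l\ne j$ is nonzero somewhere on the orbit of $x$ or $y$ between levels $s$ and $c_j$. The speed there lies in $[0.48,2.08]\cdot2^j$, so $|l-j|\le2$. Grids $j$ and $l$ then have points within $\max(\delta_j,\delta_l)/64\le\min(\delta_j,\delta_l)/4$ of each other, contradicting (3).

Hence only term $j$ is present on these two arcs. Integrating (5) gives $P=B_j-(1-\alpha(r_j))\Delta_j$ at both $x$ and $y$. ∎

### A.3 Rotors and delays

**Lemma 4.** *The following maps exist, with absolute constants.*

1. *A $C$-Lipschitz $w:\mathbb R^n\times\mathbb R^n\to\mathbb C^{2n}$ with $|w(a,b)|\le2|a|$ and*
$$\langle iw(a,b),w(\tilde a,\tilde b)\rangle=\langle a,\tilde b-b\rangle+O(|\tilde a-a|^2+|\tilde b-b|^2).$$
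2. *A $1$-Lipschitz $K:\mathbb R^k\to\mathbb C^{2k}$ with $|K|=1$ and $|K(a)-K(b)|\ge c|a-b|$ whenever $|a-b|\le1$.*

*Proof.* For part 1, work coordinatewise, so that $n=1$. For $l\in\mathbb Z$ let
$$g_l(a)=\sqrt{2^l|a|}\,\cos\big(\tfrac\pi2(\log_2|a|-l)\big)\quad\text{if } \big|\log_2|a|-l\big|\le1,$$
and $g_l(a)=0$ otherwise. The two components of $w$ are the sums of $g_l(a)\exp(i\,\mathrm{sgn}(a)2^{-l}b)$ over even $l$ and over odd $l$. Each sum has at most one nonzero term. The map is continuous with bounded partial derivatives, and $|w|^2\le2a^2$.

Along any line segment, a.e.,
$$\langle iw,dw\rangle=\sum_lg_l(a)^2\,\mathrm{sgn}(a)2^{-l}\,db=a\,db.$$
Integrate from $(a,b)$ to $(\tilde a,\tilde b)$. Replacing the factors $iw$ and $a$ by their initial values costs a quadratic error.

For part 2, put $K(a)=(2k)^{-1/2}\big(\exp(ic_0\sqrt{2k}\,(Oa)_l)\big)_{l\le2k}$. For $a\ne b$, the numbers $\xi_l=\sqrt{2k}\,|(O(a-b))_l|/|a-b|$ have mean square $1$ and mean at least $c_0$. Those above $2/c_0$ contribute at most $c_0/2$ to the mean. The others therefore contribute at least $c_0^2/4$ to the mean square. If $|a-b|\le1$, their phase differences $\varphi=c_0\xi_l|a-b|$ are at most $2$, so $|e^{i\varphi}-1|\ge\varphi/2$. This gives the claim with $c=c_0^2/4$. ∎

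Fix a smooth $\chi:[-1,0]\to[0,\frac\pi2]$ that vanishes near both ends and equals $\frac\pi2$ on $[-1+\frac1{128},-\frac1{128}]$. Call $j$ *good* for $x$ if $v(x)/2^j\in[\frac12,2]$ and $\chi(r_j)=\frac\pi2$. Every $x$ with $v(x)>0$ has a good index. Indeed, two consecutive indices $j,j+1$ meet the first condition. If both failed the second, their grids would be within $5\delta_j/128$, contradicting (3).

**The rotors.** Below we choose functions $Q_j\ge0$ of order $0$ that are constant along orbits in each $j$-period, and a constant $N$ with $N^2\ge1+Q_j$. On $M_j$, with $\hat\Delta=2^{-j}\Delta_j$, define
$$W^1=w(\hat\Delta,2^{-j}B_j),\qquad W^2=e^{i|\hat\Delta|^2/2},\qquad W^3=K(2^{-j}h\circ\pi_j),$$
$$W^4=1,\qquad W^5=\frac{\sqrt{1+Q_j}}N,\qquad W^6=\Big(\Omega^2-\sum_{a\le5}|W^a|^2\Big)^{1/2}.$$
Here $\Omega$ is a constant with $\Omega^2\ge|W^1|^2+5$ everywhere. It does not depend on $Q_j$ or $N$, and it ensures $W^6\ge1$. The vector $W=(W^a)_{a\le 6}$ has norm $\Omega$ and order $0$, and is constant along orbits in each $j$-period.

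Define the phases
$$b_1=-\Omega^2\alpha,\qquad b_2=\Omega^2(\alpha-\alpha^2/2),\qquad b_3=b_6=0,\qquad b_4=r,\qquad b_5=Nr,$$
and the unit vector
$$U_j=\Big(\cos\chi(r_j),\ \Omega^{-1}\sin\chi(r_j)\,\big(e^{ib_a(r_j)}W^a\big)_{a\le6}\Big).$$
It has $1+4(k+8)+2+4k+2+2+1=8k+40$ real coordinates. It is smooth along orbits, since it equals $(1,0)$ near the ends of each period.

Put $F_j=\rho_jU_j$, extended by zero off $M_j$, and
$$Y=(P_h,\mathrm{fold}(F_j))\in\mathbb R^{65k+320},$$
with $Y=(h,0)$ where $v=0$. By (4), each residue class has at most one active index at a pair of neighbors. Folding therefore changes none of the inner products below.

**The delays.** Since $|U_j|=1$,
$$\mu:=|Y'|^2=|P'|^2+\sum_j\rho_j^2|U_j'|^2=\mu_0+\sum_j\frac{\rho_j^2\sin^2\chi(r_j)}{\Omega^2\delta_j^2}\,Q_j,\tag{6}$$
where
$$\mu_0=|P'|^2+\sum_j\frac{\rho_j^2}{\delta_j^2}\Big(\dot\chi^2+\frac{\sin^2\chi}{\Omega^2}\big(\dot b_1^2|W^1|^2+\dot b_2^2+2\big)\Big).$$
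The function $\mu_0$ has order $-2$ and does not involve $Q_j$ or $N$. The term of a good index shows that $\mu_0\ge cv^{-2}$.

By (2), we can choose a constant $\Lambda$ with $f:=\Lambda\tau'-\mu_0\ge0$. Then $f$ is a $0$-rate. Let $I=\int_{-1}^0\sin^2\chi$, and let $\tilde R$ be the operator of Lemma 2 for the profile $I^{-1}\int_{-1}^r\sin^2\chi$. Set
$$Q_j=\delta_0\Omega^2I^{-1}J_jf,\qquad u=\Lambda^{-1}\tilde Rf,$$
and then choose $N$. Wherever $Q_j\ne0$ we have $\rho_j^2=4^j=\delta_j/\delta_0$. So by Lemma 2(4), the last sum in (6) equals $f+\Lambda u'$. Hence
$$\mu=\Lambda(\tau'+u'),\qquad 0\le u\le t_0.\tag{7}$$
The bounds on $u$ follow from Lemma 2(2) and $0\le f\le\Lambda\tau'$.

All choices are now made. The function $u$ has order $0$, $Y'$ has order $-1$, $\mu\asymp v^{-2}$, and $|Y''|\le Cv^{-3}$.

### A.4 Estimates for the code

**Lemma 5.** *For neighbors, $|\langle Y'(x),[Y]\rangle|\le Cd^2/v^2$.*

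*Proof.* Unbracketed quantities are evaluated at $x$. We have $\langle U_j,U_j'\rangle=0$ and $\langle U_j,[U_j]\rangle=-\frac12|[U_j]|^2$. Expanding $[F_j]=[\rho_j]U_j+\rho_j[U_j]+[\rho_j][U_j]$ gives
$$\langle F_j',[F_j]\rangle=\rho_j'[\rho_j]+\rho_j^2\langle U_j',[U_j]\rangle+O(d^2/v^2).$$
Therefore
$$\langle Y',[Y]\rangle=\langle P',[P]\rangle+\sum_j\rho_j^2\langle U_j',[U_j]\rangle+O(d^2/v^2).\tag{8}$$
Neighbors share the value of $r_j$, so
$$\Omega^2\delta_j\langle U_j',[U_j]\rangle=\dot\chi\sin\chi\cos\chi\,\langle W,[W]\rangle+\sin^2\chi\sum_a\dot b_a\langle iW^a,[W^a]\rangle.$$
The first term is $O(d^2/v^2)$ because $|W|$ is constant. In the sum, the terms $a=3,6$ vanish because $\dot b_a=0$. The terms $a=4,5$ vanish because $W^a$ is real.

Up to $O(d^2/v^2)$, the inner product for $a=1$ is $4^{-j}\langle\Delta_j,[B_j]\rangle$ by Lemma 4, and the one for $a=2$ is $4^{-j}\langle\Delta_j,[\Delta_j]\rangle$. Since $\sin\chi=1$ on the support of $\dot\alpha$,
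$$\langle U_j',[U_j]\rangle=-4^{-j}\delta_j^{-1}\dot\alpha\,\big\langle\Delta_j,[B_j]-(1-\alpha)[\Delta_j]\big\rangle+O(d^2/v^4).$$
Wherever $\Delta_j\ne0$ we have $\rho_j^2=4^j$. By Lemma 3, the main terms of (8) cancel. ∎

Define $G=-Y'/\mu$, and set $G=0$ and $u=0$ where $v=0$. Then $G$ has order $1$, $|G|\asymp v$, $|G'|\le C/v$, and $\langle G,Y'\rangle=-1=H'$.

**Lemma 6.** *For all $x,y\in M$,*
$$|[Y]|+|[G]|+\max(v(x),v(y))\,|[u]|\le Cd,\qquad\big|[H]-\langle G(x),[Y]\rangle\big|\le Cd^2.$$

*Proof.* For neighbors, this follows from the orders and Lemma 5.

Suppose $y$ lies on the short arc of $x$, and put $e=(s(y)-s(x))/v(x)$. Then the bounds hold with $e$ in place of $d$. To see this, integrate $|Y'|+|G'|+v|u'|\le C/v$ and use
$$[H]-\langle G(x),[Y]\rangle=\int\langle G-G(x),Y'\rangle .$$

Now take a general pair and a small constant $\varepsilon$. If $d\ge\varepsilon\max(v(x),v(y))$, use (A4), $u\le1$ and $|Y-(h,0)|+|G|\le Cv$. Otherwise the speeds are comparable. Given the first bound, the second is symmetric in $x,y$ up to its constant, so assume $s(x)\le s(y)$. By (A4), $s(y)-s(x)\le Cvd$. For small $\varepsilon$, the point $\bar x=x[s(y)]$ lies on the short arc of $x$, is within $Cd$ of $x$, and is a neighbor of $y$. Add the bounds for $(x,\bar x)$ and $(\bar x,y)$. The cross term $\langle G(\bar x)-G(x),Y(y)-Y(\bar x)\rangle$ is $O(d^2)$. ∎

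**Lemma 7.** *For $x,y\in\Phi_{[0,t_0]}S$, we have $d\le CD\,|[Y]|$.*

*Proof.* Put $e=|[Y]|$ and assume $v=v(x)\ge v(y)$. Since $d\le D(e+v)$, we may assume $e<cv$ for a small constant $c$.

Let $j$ be good for $x$, so that $|F_j(x)|=2^j\ge v/2$. The same block of $Y(y)$ has norm above $2^{j-1}$, and it equals $F_l(y)$ for some $l\equiv j\pmod 8$. By (4), $2^{l+1}>2^{j-1}$ and $2^l\le9v(y)\le18\cdot2^j$. Hence $l=j$ and $y\in M_j$.

Let $\lambda=2^{-j}\rho_j(y)\sin\chi(r_j(y))$, a real number. The $W^4$ components give
$$|\exp(ir_j(x))-\lambda \exp(ir_j(y))|\le Ce/v.$$
Multiply by $\exp(-ir_j(y))$ and take imaginary and real parts. Since $|[r_j]|<1$, we obtain $|[r_j]|+|1-\lambda|\le Ce/v$.

The $W^3$ components now give $|[W^3]|\le Ce/v$. Also $|[h\circ\pi_j]|\le e+4v/90\le2^j$. So Lemma 4(2) yields $|[h\circ\pi_j]|\le Ce$. The points $\pi_jx$ and $\pi_jy$ lie in $S^+$, and therefore
$$d^+:=d(\pi_jx,\pi_jy)\le CDe.$$

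If $c_j(x)=c_j(y)$, then $|[s]|=\delta_j|[r_j]|\le Cve$, and Lemma 1 finishes the proof. Otherwise the levels of $\pi_jx$ and $\pi_jy$ differ by at least $\delta_j$. Then (A4) forces $d^+\ge cv$, and $d\le d^++Cv\le Cd^+$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Put $g_x(t)=t+u(\Phi_tx)$. If $v(x)>0$, then (7) shows that its derivative is $\mu/(\Lambda\tau')\asymp1$ a.e. If $v(x)=0$, the derivative is $1$. Since $g_x(0)\le t_0\le g_x(t_0)$, there is a unique $\sigma(x)\in[0,t_0]$ with $g_x(\sigma(x))=t_0$. Define $\Psi x=\Phi_{\sigma(x)}x$.

**The map $\Psi$ is bi-Lipschitz.** Since $g_y(\sigma(y))=g_x(\sigma(x))$, Lemma 6 and (A1) give
$$v(y)\,|\sigma(x)-\sigma(y)|\le Cv(y)\,\big|u(\Phi_{\sigma(x)}y)-u(\Phi_{\sigma(x)}x)\big|\le Cd.$$
By (A1) and (A2), $\Psi$ is $C$-Lipschitz. Lemma 6 shows in the same way that $\Theta x=\Phi_{u(x)}x$ is $C$-Lipschitz. By construction $\Theta\circ\Psi=\Phi_{t_0}$. So (A1) gives $d(x,y)\le C\,d(\Psi x,\Psi y)$.

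**The shifted code moves along $-G$.** Suppose $v(x)>0$. We have $\Psi\Phi_tx=\Phi_{\bar t}x$, where $g_x(\bar t)=t+t_0$. As a function of the level, $g_x$ has the smooth positive derivative $\mu/\Lambda$. So the level of $\Psi\Phi_tx$ grows at rate $\Lambda/\mu$, and
$$\tfrac d{dt}Y(\Psi\Phi_tx)=-\Lambda\,G(\Psi\Phi_tx).\tag{9}$$
This identity also holds at fixed points.

**The potential.** Define $E=\Lambda^{-1/2}Y\circ\Psi$. Lemmas 6 and 7 give (a). At the point $E(x)$, for $x\in S$, prescribe the value $H(\Psi x)$ and the gradient $\Lambda^{1/2}G(\Psi x)$. By Lemma 6 and (a), these data satisfy the Wells–Le Gruyer condition with $B=CD^2$. The extension $V$ satisfies (b) and (c), and (9) becomes the gradient flow equation.

For (d), the definitions use at most four nested short arcs, and so look ahead by at most $4t_0<1$. The constants $\Omega$, $\Lambda$ and $N$ can be chosen from $\kappa$ alone. This proves Theorem 1. ∎

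For Corollary 1, sufficiency and the upper bound are Theorem 1. Conversely, given a model, put $H=V\circ E$ and $v=|\nabla V\circ E|$. Grönwall's inequality gives (A1)–(A4) for the gradient flow of $V$. They transfer through the bi-Lipschitz map $E$, which also shows $m\ge k_*$. ∎

### A.6 Proofs of Sec. 3.1

*Proof of Theorem 2.* Extend $X$ to a $1$-Lipschitz field on $\mathbb R^p$. Then $\mathsf T$ is a bijection and $\mathsf T^{\pm1}$ are $e^{2\eta}$-Lipschitz. The step length $\ell=\eta|X|$ satisfies $\ell\circ\mathsf T^{\pm1}\le e^{2\eta}\ell$.

Let $\Sigma$ be $\mathbb R^p\times[0,1]$ with $(x,1)$ glued to $(\mathsf Tx,0)$. Allow two kinds of moves:

- $(x,r)\to(y,r)$, at cost $|x-y|$;
- $(x,r)\to(x,r')$, at cost $\ell(x)|r-r'|$.

Let $\tilde d$ be the infimal cost of a chain of moves, and identify points at distance zero. Let $\Phi$ increase $r$ at rate $1/\eta$. For $|t|\le1$, the map $\Phi_t$ turns each move into at most two moves and multiplies the cost by at most $e^3$. This gives (A1). The image $\tilde M$ of $M\times[0,1]$ is forward invariant.

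For a function $g$ on $M$, put $\bar g(x,r)=(1-r)g(x)+rg(\mathsf Tx)$. With $\langle r\rangle=\min(r,1-r)$, define
$$\tilde h(x,r)=\big(\bar h(x,r),\ \langle r\rangle(h(\mathsf Tx)-h(x)),\ \langle r\rangle\ell(x)\exp(ir)\big)\in\mathbb R^{2k+2}.$$
Each move with base points in $M$ changes $\tilde h$ by at most $C$ times its cost.

**Claim.** *If $x,y\in M$ and $e=|\tilde h(x,r)-\tilde h(y,r')|$, the two points are joined by a chain with base points in $M$ and cost at most $CDe$.*

If $r,r'\le\frac12$, the difference of the first two blocks of $\tilde h$ recovers $h$. So $|x-y|\le2De$. The modulus of the last block then gives $\ell(y)|r-r'|\le e+|\ell(x)-\ell(y)|\le CDe$, and two moves suffice. If $r,r'\ge\frac12$, argue in the same way with the sum of the first two blocks, which recovers $h\circ\mathsf T$.

Suppose $r<\frac12<r'$. The last block gives
$$\max\big(\langle r\rangle\ell(x),\langle r'\rangle\ell(y)\big)\,(r'-r)\le2e.$$
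If $r'-r\ge\frac14$, move the points to $(x,0)$ and $(\mathsf Ty,0)$. Otherwise $\langle r\rangle,\langle r'\rangle\ge\frac14$, and we move both to height $\frac12$. Each of these moves costs at most $8e$, and the first case then applies. This proves the claim.

Apply the claim to $h=\mathrm{id}$. In this case $\tilde h$ is defined and $C$-Lipschitz on all of $\Sigma$. Hence any two points of $\tilde M$ are joined by a chain with base points in $M$ and cost at most $C\tilde d$. It follows that, for the given $h$, the map $\tilde h$ is $C$-Lipschitz on $\tilde M$ with distortion at most $CD$.

A move of cost $e$ changes $\bar v$ by at most $Ce$, and $\bar H$ by at most $C(\bar ve+e^2)$. Summing along chains gives (A4) and the first part of (A2). During unit time, $\bar v$ changes by a bounded factor, cost accrues at rate at most $C\bar v$, and $\bar H$ falls at rate at least $c\bar v^2$. This gives the rest of (A2), and (A3).

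Apply Theorem 1 to $\tilde M$ and a rescaling of $\tilde h$. Then restrict to $M\times\{0\}$, where $\tilde d$ is comparable to the Euclidean distance and $\Phi_\eta=\mathsf T$. ∎

*Proof of Proposition 1.* Constants here depend on $\beta,a,b,\epsilon,\Gamma$. For Adam, the limiting field
$$X=\big(-\mathbf m/\sqrt{\mathbf q+\epsilon},\ a(g-\mathbf m),\ b(g^2-\mathbf q)\big)$$
is $C$-Lipschitz on the stated convex set. It satisfies $|X|\asymp|g|+|\mathbf m|+|\mathbf q|$. So (A1) and (A2) hold with $v=|X|$.

We use the energy of Barakat and Bianchi (2021), with a cross term as in Haraux and Jendoubi (1998). Let $H_0=\mathcal L+\frac1{2a}\sum_i\mathbf m_i^2(\mathbf q_i+\epsilon)^{-1/2}$. Along the ODE, a.e.,
$$\tfrac d{dt}H_0\le-\Big(1-\frac b{4a}\Big)\sum_i\frac{\mathbf m_i^2}{\sqrt{\mathbf q_i+\epsilon}}\le-c|\mathbf m|^2,$$
$$-\tfrac d{dt}\langle g,\mathbf m\rangle\le-\tfrac a2|g|^2+C|\mathbf m|^2,\qquad\tfrac d{dt}|\mathbf q|^2\le-b|\mathbf q|^2+b\Gamma^2|g|^2.$$
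For small $\delta>0$, the function $H=H_0-\delta\langle g,\mathbf m\rangle+\delta^2|\mathbf q|^2$ therefore decreases at rate at least $c|X|^2$. This gives (A3).

The functions $H_0$ and $|\mathbf q|^2$ have Lipschitz gradients of size $O(|X|)$. The cross term is a product of two Lipschitz maps of size $O(|X|)$. This gives (A4).

For small $\eta$, the discrete update preserves the domain. It has the form $\mathrm{id}+\eta X_\eta$, where $X_\eta$ is $C$-Lipschitz and $|X_\eta-X|\le C\eta|X|$. It therefore differs from $\Phi_\eta$ by $O(\eta^2|X|)$. By (A3) and (A4), it lowers $H$ by at least $(c\eta-C\eta^2)|X|^2$. Rescale time to make $X_\eta$ $1$-Lipschitz.

For heavy ball, delete $\mathbf q$ and replace the roots by $1$. The bound $\Gamma$ is then not used. ∎

### A.7 Proofs of Sec. 5

*Proof of Theorem 3.* Extend the field $X$ to $\mathbb R^p$, and let $S$ be the union of the trajectories. For small $\varepsilon$, cover $S^+$ by $O(n(T+1)/\varepsilon)$ closed arcs of duration at most $\varepsilon$.

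For two such arcs, choose a closest pair of points $x_0,y_0$. Any other pair has the form $x=\Phi_tx_0$, $y=\Phi_{t'}y_0$ with $|t|,|t'|\le\varepsilon$. Splitting $x-y$ at $\Phi_{t'}x_0$ gives
$$x-y=(t-t')X(x_0)+(x_0-y_0)+O\big(\varepsilon|t-t'||X(x_0)|+\varepsilon|x_0-y_0|\big).$$
Since $|x_0-y_0|\le|x-y|$, we get $|t-t'||X(x_0)|=O(|x-y|)$. The error is thus $O(\varepsilon|x-y|)$.

So every unit secant of $S^+$ is within $O(\varepsilon)$ of one of $O(n^2(T+1)^2\varepsilon^{-2})$ planes. The set of unit secants has covering number $O(n^2(T+1)^2\varepsilon^{-4})$ at radius $\varepsilon$. By Dudley's entropy bound, its Gaussian width is $O(\sqrt{\log(n(T+2))})$.

Take the linear map from Gordon's theorem, restrict it to $S^+$, and extend it by Kirszbraun's theorem. Theorem 1 applies with $D=2$. ∎

*Proof of Theorem 4.* Write $\mathsf L=\mathrm{diag}(\lambda_i)$.

**(i)** Unit secants of $M$ are $4$-sparse, so their Gaussian width is $O(\sqrt{\log p})$. Apply Gordon's theorem and Theorem 1.

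**(ii)** Normalize so that $E(0)=0$ and $V(0)=0$. Since $0$ is a fixed point, $\nabla V(0)=0$.

Suppose that $E(x)=Ax+o(|x|)$ on $M$ for a linear map $A$. The bi-Lipschitz bound gives $Ae_i\ne0$. The flow is linear, so $(E(r\,\cdot)/r,\ V(r\,\cdot)/r^2)$ is a model with the same constants for each $r>0$. By Arzelà–Ascoli, along some sequence $r\to0$ these potentials converge locally in $C^1$ to a function $V_0$. Passing to the limit in the integrated flow equation gives
$$\nabla V_0(Ax)=A\mathsf Lx\qquad(x\in M).$$
On the plane spanned by $e_i$ and $e_j$, the function $V_0\circ A$ thus has partial derivatives $\langle Ae_i,A\mathsf Lx\rangle$ and $\langle Ae_j,A\mathsf Lx\rangle$. Equality of mixed partials gives $(\lambda_i-\lambda_j)\langle Ae_i,Ae_j\rangle=0$. The vectors $Ae_i$ are nonzero and orthogonal, so $m\ge p$.

Suppose instead that $\nabla V(z)=\mathsf Qz+o(|z|)$, where $\mathsf Q$ is the symmetric Hessian. The curve $y(t)=e^{\lambda_it}E(e^{-\lambda_it}e_i)$ has norm bounded above and below. It satisfies $\dot y=(\lambda_i-\mathsf Q)y+o(1)$ as $t\to\infty$. A subsequence of its translates $y(\cdot+n)$ converges to a bounded nonzero solution of $\dot y=(\lambda_i-\mathsf Q)y$ on all of $\mathbb R$. Hence $\lambda_i$ is an eigenvalue of $\mathsf Q$. This holds for every $i$, so $m\ge p$.

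**(iii)** Let $l$ be the least multiple of $4$ with $l\ge20BD^2p^2$. In each coordinate plane, start trajectories at the vertices of the regular $l$-gon through $\pm e_i$ and $\pm e_j$. This uses $O(BD^2p^4)$ trajectories.

Rescaling the latent space preserves the smoothness constant. So assume the linear encoder $A$ satisfies $|x-y|/D\le|A(x-y)|\le|x-y|$ on these trajectories. Then $|Ae_i|\ge1/D$, and $\nabla V(Ax)=A\mathsf Lx$ at each vertex.

On each edge, the increment of $V\circ A$ differs from the trapezoid rule by at most $B(2\pi/l)^2$. The trapezoid rule integrates the linear form $\langle A\mathsf Lx,A\,dx\rangle$ exactly. Summing around the polygon gives
$$\Big|\oint\langle A\mathsf Lx,A\,dx\rangle\Big|\le\frac{4\pi^2B}{l}.$$
By Green's theorem, the left side is the area of the polygon times $|\lambda_i-\lambda_j|\,|\langle Ae_i,Ae_j\rangle|$. The area is at least $2$, so
$$|\langle Ae_i,Ae_j\rangle|\le\frac{20Bp}{l}\le\frac1{D^2p}.$$
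The Gram matrix of the vectors $Ae_i$ is strictly diagonally dominant. It has rank $p$, so $m\ge p$. ∎
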